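# When Do Poisson Residuals Imply a Correct Model? A Converse to Residual Thinning for Self-Exciting Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard check of a point process model keeps each event with probability inversely proportional to the fitted intensity, and tests whether the remaining events are Poisson. Correct models pass. We ask whether a wrong model can pass exactly, so that no test on the residual could expose it. If the record begins with a known history, it cannot: we invert the thinning explicitly. For a long record in equilibrium, we prove the same for self-exciting models under mild conditions, which cover subcritical Hawkes processes with the usual kernels and all self-exciting models of finite memory. This yields a consistent goodness-of-fit test. In general, however, the converse is false. We construct bounded recurrent models whose residuals on Poisson data are exactly Poisson, although their mean intensity is wrong by an arbitrarily large factor. Time-rescaled residuals fail in the same way.

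## 1 Introduction

Hawkes processes (Hawkes, 1971) and their recurrent neural extensions (Mei and Eisner, 2017) describe event data through a conditional intensity. A popular diagnostic for such a model is *residual thinning* (Schoenberg, 2003). If the model intensity satisfies $\lambda\ge c>0$, one keeps each event with probability $c/\lambda$ and checks that the result is Poisson of rate $c$. For a Hawkes model with background rate $c$, this is stochastic declustering (Zhuang et al., 2002).

Wei et al. (2021) use this diagnostic, summarized by Ripley's $K$ function, as the benchmark for their score test. It misses changes in the triggering function in their experiments, and they caution that its theory may not survive misspecification. This raises a basic question. Is only the summary statistic at fault, or can thinning itself erase all evidence against a model?

If the true intensity is $\lambda^*$, the residual has intensity $c\lambda^*/\lambda$ relative to the history of *all* events. A test sees only the retained events. Relative to their history, the intensity is

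$$c\;\mathbb E\big[\lambda^*(t)/\lambda(t)\,\big|\,\text{retained events before }t\big].$$

The question is whether this can equal $c$ when $\lambda\neq\lambda^*$. The difficulty is that the deleted events are hidden, yet they determine the later retention probabilities.

**Contribution.** We answer the question as follows.

1. With a known initial history, a Poisson residual implies a correct model, for every model and every data law (Theorem 1).
2. In equilibrium, the implication holds for self-exciting models under any one of three conditions (Theorem 2), and it gives a consistent test. No fixed number of residual moments suffices (Proposition 1).
3. In equilibrium, the implication fails if we drop the three conditions (Theorem 3) or self-excitation (Theorem 4).

**Related Work.** That correct models give Poisson residuals is classical (Ogata, 1981; Schoenberg, 2003; Bray and Schoenberg, 2013). The statement is often given as an equivalence, for example by Clements et al. (2011, Section 6) and, for super-thinning, by Clements et al. (2012). The equivalence is immediate if "Poisson" is meant relative to the full history, or if the model intensity is deterministic. We know of no proof or counterexample for the *law* of the residual under a history-dependent model. The closest result is that of Møller and Schoenberg (2010), who obtain such an equivalence for spatial Markov and Cox processes, using different thinning procedures.

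Our couplings follow Brémaud and Massoulié (1996), except that the data replace the driving Poisson process. Theorem 3 uses the mechanism of Burke's theorem and quasi-reversibility (Burke, 1956; Kelly, 1979). Ball (2005) and Holroyd et al. (2011) thin Poisson processes into Poisson processes by rules that may look into the future, whereas an intensity may use only the past. Wrong forecasts with uniform probability integral transforms appear in Gneiting et al. (2007). Proposition 1 is a Hawkes analogue of the example of Baddeley and Silverman (1984).

## 2 Problem set-up

### 2.1 Mathematical background

A *configuration* is a locally finite set $x\subset\mathbb R$. Write $x_I=x\cap I$ and $x^+=x_{(0,\infty)}$. On finite subsets of $(0,T]$, let $dx$ be the measure that gives mass one to $\emptyset$ and is Lebesgue measure on increasing $k$-tuples. Thus $\int\prod_{t\in x}u(t)\,dx=\exp\int_0^Tu$. For standard point process facts, see Daley and Vere-Jones (2003, 2008).

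**Definition 1 (Model).** Fix $c>0$. A *model* is a measurable function $\lambda(t|x)\in[c,\infty]$ that depends on $x$ only through $x_{(-\infty,t)}$, and is finite and locally integrable in $t$ when $x$ is finite. It is *self-exciting* if $\lambda(t|z)\le\lambda(t|x)$ whenever $z\subset x$.

The linear Hawkes model is $\lambda(t|x)=\mu+\sum_{s\in x,\,s<t}\phi(t-s)$, with $\mu\ge c$ and $\phi\ge0$. Let $P_\lambda$ be the law of a model started at time $0$ with no past events. On $(0,T]$ it has density

$$L_T(x)=\prod_{t\in x}\lambda(t|x)\,e^{-\Lambda(x)},\qquad\Lambda(x)=\int_0^T\lambda(t|x)\,dt.$$

The *data* are a simple point process $X$ with $\lambda(t|X)<\infty$ for all $t\in X$. We do not assume that $X$ has a conditional intensity. The model is fixed, as when it has been fitted on separate data.

**Definition 2 (Residual).** Give the points of $X$ independent marks $U_t$, uniform on $[0,1]$. The *residual* is

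$$Y=\{t\in X:\ U_t\,\lambda(t|X)\le c\}.$$

### 2.2 Problem formulation

The model is *correct* if $\lambda(t|X)$ is the conditional intensity of $X$. In that case $Y$ has constant intensity $c$, so it is Poisson by Watanabe's theorem. We study the converse. Throughout, "$Y$ is Poisson" means that $Y$ has the law of a Poisson process of rate $c$.

**Remark 1** (Equilibrium). A law on a bounded window can be learned only from replicates. For one long record, the relevant setting is *equilibrium*: $X$ lives on $\mathbb R$, $X+1$ has the same law as $X$, and $\lambda(t+1|x+1)=\lambda(t|x)$. This includes stationary and seasonal problems.

**Remark 2** (Residual moments). The $k$-th factorial moment measure of $Y$ is the Poisson one exactly when, for all $F\ge0$,

$$\mathbb E\sum_{t_1<\dots<t_k\in X}\frac{F(t_1,\dots,t_k)}{\prod_i\lambda(t_i|X)}=\int_{t_1<\dots<t_k}F.\tag{1}$$

The residual's rate and $K$ function involve only $k=1,2$. These two cases are also the zero-mean score identity and the information matrix equality of White (1982) for background perturbations $\lambda+\varepsilon u(t)$.

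## 3 Proposed goodness-of-fit test

**Step 1: Thin the record.** Compute the residual $\hat Y$ of $X_{(0,n]}$, treating the unobserved past as empty.

**Step 2: Count empty sets.** Enumerate as $B_1,B_2,\dots$ the finite unions of bounded intervals in $(0,\infty)$ with rational endpoints. Let $|B_j|$ denote length, and compute

$$D_n=\sum_{j\ge1}2^{-j}\Big|\frac1n\sum_{i=0}^{n-1}\mathbf 1\{\hat Y\cap(B_j+i)=\emptyset\}-e^{-c|B_j|}\Big|.$$

**Step 3: Calibrate.** Reject if $D_n$ exceeds its $(1-\varepsilon)$-quantile under the Poisson law.

The test has level at most $\varepsilon$ under $P_\lambda$. Its statistic is a routine measure of departure from the Poisson law. What needs proof is that a wrong model causes such a departure.

## 4 Theoretical analysis

All proofs are in the appendices. Put $p(t|x)=c/\lambda(t|x)$. For finite sets $z\subset y\subset x$, define

$$R(x,y)=\prod_{t\in y}p(t|x)\prod_{t\in x\setminus y}\big(1-p(t|x)\big),\qquad S(y,z)=\prod_{t\in z}\frac1{p(t|z)}\prod_{t\in y\setminus z}\Big(1-\frac1{p(t|z)}\Big).$$

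Both kernels vanish when the inclusion fails. Here $R(x,\cdot)$ is the law of the residual of $x$.

**Lemma 1 (Inversion).** *$RS=SR=I$.*

The signed kernel $S$ is Ogata's simulation algorithm, run with acceptance "probabilities" $\lambda/c\ge1$.

**Theorem 1 (Known initial history).** *For any model and any data $X\subset(0,T]$, the residual is Poisson on $(0,T]$ if and only if $X$ has density $L_T$.*

Theorem 1 does not apply in equilibrium, because the residual after time $0$ may be Poisson only after averaging over the unknown past. Self-excitation overcomes this.

**Lemma 2 (The data contain a copy of the model).** *Let $\lambda$ be self-exciting, and let $X$ be any data on $\mathbb R$ with Poisson residual. Define $X'\subset X^+$, in increasing order of time, by*

$$t\in X'\iff U_t\,\lambda(t|X)\le\lambda(t|X').$$

*Then $X'$ has law $P_\lambda$.*

**Theorem 2 (Equilibrium).** *Consider a self-exciting model and data in equilibrium, and put $m=\mathbb E|X_{(0,1]}|$. Assume one of the following.*

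**(A)** *Almost surely, $\sum_{t\in X^+}\big(1-\lambda(t|X^+)/\lambda(t|X)\big)<\infty$.*

**(B)** *$m<\infty$, and for all $z\subset x$,*
$$\lambda(t|x)\le\lambda(t|z)+\sum_{s\in x\setminus z,\ s<t}\phi(t-s),$$
*where $\int_0^\infty\phi<1$ and $0\le\phi\le\psi$ for some nonincreasing integrable $\psi$ on $(0,\infty)$.*

**(C)** *$m<\infty$ and $m\le\liminf_n\mathbb E_{P_\lambda}|x_{(n,n+1]}|$.*

*Then the residual is Poisson if and only if the model is correct. In that case, on every bounded interval, the law of $X$ is the total variation limit of the law of $x-n$ under $P_\lambda$.*

**Remark 3.** Condition (A) holds for every model of finite memory, with no moment assumption on the data. Condition (B) covers subcritical Hawkes models with exponential, power-law, Matérn or histogram kernels. It also covers increasing Lipschitz link functions under the usual contraction condition. Condition (C) assumes nothing about memory: for data of finite rate, a wrong self-exciting model can pass only if it generates too few events when started empty.

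**Corollary 1 (Consistency).** *In Theorem 2, assume (A) or (B), and let $X$ be ergodic under the unit shift. Then $D_n$ converges in probability to a constant, which is zero if and only if the model is correct. If the model is wrong, the power of the test tends to one.*

For Hawkes models, then, thinning has no exact blind spot among data of finite rate. Ripley's $K$ function does have one.

**Proposition 1 (Finitely many moments do not suffice).** *Take a linear Hawkes model with bounded, compactly supported $\phi$ and $\int\phi<1$. For each $k$ there are stationary ergodic data of finite rate for which the model is wrong, yet (1) holds at all orders up to $k$.*

## 5 Exact counterexamples

### 5.1 Recurrent models on Poisson data

A recurrent model has a state $V_t$ that follows $\dot V=g(V)$ between events and jumps to $J(V)$ at each event. Its intensity is $\ell(V_{t-})$. Each example below comes with a probability density $q$. We write $q_+$ for the density of its image under $J$, and set

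$$r=q_+/q,\qquad\ell=r\circ J.$$

**Example 1** (One self-exciting neuron). Fix $\kappa>1$ and $c=1/\kappa$. On $\mathbb R$, let $F(v)=1/(1+e^{-v})$ and $q=F'$, and take

$$J(v)=v+\log\kappa,\qquad g(v)=-(\kappa-1)\frac{e^v+1}{e^v+\kappa}.$$

Then $\ell(v)=\kappa^{-1}\big(1+(\kappa-1)F(v)\big)^2\in(1/\kappa,\kappa)$.

**Example 2** (An oscillator). The state is a line through the origin of $\mathbb R^2$, identified with its angle in $\mathbb R/\pi\mathbb Z$. Let $g=1$, and let $J$ be the action of the matrix $A=\mathrm{diag}(2,1/2)$. Let $q$ be the invariant density of the chain $v\mapsto J(v)+\tau$, where $\tau\sim\mathrm{Exp}(1)$. Take $0<c<\min\ell$.

**Theorem 3 (Wrong models with Poisson residuals).** *Let $X$ be a unit-rate Poisson process on $\mathbb R$. In both examples, $X$ drives a stationary state process $V$ with marginal density $q$. There is a bounded time-homogeneous model with $\lambda(t|X)=\ell(V_{t-})$ for almost every $t$ and at every event. This model is wrong, and the following hold.*

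1. *Its residual is exactly Poisson.*
2. *If the state is started at time $0$ from any fixed value, it approaches $V_t$ exponentially fast. The law of the resulting residual on all of $(0,\infty)$ is mutually absolutely continuous with the Poisson law.*
3. *The model $r(V_{t-})$ is also wrong. Yet under the Palm distribution, its time-rescaled gaps $\int_{t_{i-1}}^{t_i}r(V_t)\,dt$ are independent $\mathrm{Exp}(1)$ variables.*
4. *In Example 1, the model is self-exciting and $\mathbb E\lambda(t|X)=(\kappa+1+\kappa^{-1})/3$. In Example 2, the model is stable: under its own dynamics, the pre-event states form a uniformly ergodic chain.*

By part 2, no test on the residual with a fixed level below one has power tending to one. By part 4, this can happen while the model overstates the event rate by any prescribed factor. Part 3 gives an exact blind spot for the time-rescaling diagnostic of Ogata (1988).

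### 5.2 A seasonal model of finite memory

Cut each period $(n,n+1]$ into nine equal slots $I_{n,0},\dots,I_{n,8}$. From the previous period, compute

$$s_n=\sum_{j=0}^8j\,|x\cap I_{n-1,j}|\bmod9,$$

and write $s_n=\sigma_n+3\beta_n$ with $\sigma_n,\beta_n\in\{0,1,2\}$. For any $c>0$, define

$$\lambda(t|x)=c+34+\frac{4\pi\sigma_n}3\sum_{l=1}^4\sin\frac{2\pi jl}9,\qquad t\in I_{n,j}.\tag{2}$$

This model takes values in $[c,c+68]$ and has memory at most $2$, so it satisfies (A).

**Theorem 4 (Self-excitation cannot be dropped).** *There are ergodic data in equilibrium for which model (2) is wrong and its residual is exactly Poisson.*

We leave open whether the converse holds without self-excitation for time-homogeneous models of finite memory, or for contractive Hawkes models with inhibition.

## Appendix A. Inversion of residual thinning

**Proof of Lemma 1.** For $z\subset x$, sum over whether each point of $x\setminus z$ belongs to $y$. This gives

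$$\sum_{z\subset y\subset x}R(x,y)S(y,z)=\prod_{t\in z}\frac{p(t|x)}{p(t|z)}\prod_{t\in x\setminus z}\Big(1-\frac{p(t|x)}{p(t|z)}\Big).$$

The right side is $1$ if $z=x$. Otherwise $x$ and $z$ agree before the earliest point of $x\setminus z$, and the factor at that point vanishes. Hence $RS=I$. On the subsets of any finite set, both kernels are square matrices, so $SR=I$ too. ∎

**Proof of Theorem 1.** Sufficiency is the classical direction. Suppose that $Y$ is Poisson. Let $f$ be the indicator of a measurable set on which $|z|$, $\prod_{t\in z}\lambda(t|z)$ and $\Lambda(z)$ are bounded. Split $Y$ into a subset $z$ and its complement $w$. Since $Y$ has density $e^{-cT}c^{|y|}$,

$$\mathbb E\,Sf(Y)=e^{-cT}\iint f(z)\prod_{t\in z}\lambda(t|z)\prod_{t\in w}\big(c-\lambda(t|z)\big)\,dw\,dz=\int f(z)L_T(z)\,dz.$$

The computation is justified because, with absolute values, the integral over $w$ equals $e^{\Lambda(z)-cT}$, which is bounded where $f\ne0$. In particular, $Sf(Y)$ is integrable.

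By Lemma 1, $\mathbb E[Sf(Y)\mid X]=RSf(X)=f(X)$. Therefore $\mathbb Ef(X)=\int fL_T\,dz$. Sets of the stated kind increase to the whole space of finite configurations, so $X$ has density $L_T$. ∎

## Appendix B. Self-exciting models in equilibrium

### B.1 Proof of Lemma 2

Fix $T$ and condition on $X$. For $z\subset X_{(0,T]}$, put $a_t=\lambda(t|z)/\lambda(t|X)$. Self-excitation gives $p(t|X)\le a_t\le1$. The event $X'_{(0,T]}=z$ is the product event

$$\{U_t\le a_t\text{ for }t\in z\}\cap\{U_t>a_t\text{ for }t\in X_{(0,T]}\setminus z\}.$$

Given this event, $Y_{(0,T]}\subset z$, and the points of $z$ belong to $Y$ independently with probabilities $p(t|X)/a_t=p(t|z)$. So the conditional law of $Y_{(0,T]}$ given $X'_{(0,T]}=z$ is $R(z,\cdot)$. Now apply Theorem 1 to $X'_{(0,T]}$. ∎

### B.2 Proof of Theorem 2

Suppose that $Y$ is Poisson, and take $X'$ from Lemma 2. We first show that each of the three conditions implies

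$$\mathbb P\big(X'_{(n,n+1]}\neq X_{(n,n+1]}\big)\to0.\tag{3}$$

**Case (A).** Let $\Omega_n$ be the event that $U_t\lambda(t|X)\le\lambda(t|X_{(n,\infty)})$ for every $t\in X_{(n,\infty)}$. On $\Omega_n$, self-excitation and induction over these points give $X'=X$ on $(n,\infty)$. By (A),

$$\mathbb P(\Omega_0\mid X)=\prod_{t\in X^+}\frac{\lambda(t|X^+)}{\lambda(t|X)}>0\quad\text{a.s.}$$

The events $\Omega_n$ are shifts of $\Omega_0$. By Poincaré recurrence, $\Omega_0\subset\limsup_n\Omega_n$ up to a null set. Given $X$, the event $\limsup_n\Omega_n$ is a tail event of the independent marks. Its conditional probability is positive, so it is one. Hence $X'$ eventually coincides with $X$.

**Case (B).** By the ergodic theorem, $M=1\vee\sup_{n\ge1}|X_{(-n,0]}|/n$ is finite almost surely. Set $h(t)=\sum_{j\ge0}\psi(t+j)$ for $t>0$, and $h=0$ elsewhere. Since $\psi$ is nonincreasing, summation by parts gives, for $t>0$,

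$$\sum_{s\in X,\ s\le0}\phi(t-s)\le\sum_{j\ge0}\psi(t+j)\,|X_{(-j-1,-j]}|\le Mh(t).\tag{4}$$

For $t\in X^+$, let $d(t)=\mathbb P(t\notin X'\mid X)$. Then

$$d(t)=\frac{\mathbb E[\lambda(t|X)-\lambda(t|X')\mid X]}{\lambda(t|X)}\le\frac{Mh(t)+\sum_{s\in X_{(0,t)}}\phi(t-s)\,d(s)}{\lambda(t|X)}.$$

Iterating over the finitely many earlier points gives

$$d(t)\le M\sum_{k\ge1}\ \sum_{\substack{0<t_1<\dots<t_k=t\\ t_i\in X}}\frac{h(t_1)\prod_{i=2}^k\phi(t_i-t_{i-1})}{\prod_{i=1}^k\lambda(t_i|X)}.$$

These are exactly the sums that (1) evaluates. The measure $\Gamma(du)=\delta_0(du)+\sum_{k\ge1}\phi^{*k}(u)\,du$ is finite, so dominated convergence yields

$$\mathbb E\Big[\frac1M\sum_{t\in X_{(n,n+1]}}d(t)\Big]\le\int_n^{n+1}(h*\Gamma)(t)\,dt\le\int\Gamma(du)\int_{(n-u)\vee0}^\infty\psi\ \longrightarrow\ 0.$$

Thus $\sum_{t\in X_{(n,n+1]}}d(t)\to0$ in probability. This sum bounds the conditional probability of the event in (3) given $X$, so (3) follows.

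**Case (C).** Since $X'\subset X$ has law $P_\lambda$, the expected number of discrepancies in $(n,n+1]$ is $m-\mathbb E_{P_\lambda}|x_{(n,n+1]}|$. This is nonnegative, and it tends to zero by (C).

**Identification of the intensity.** The total variation statement follows from (3) and shift invariance. Now fix $a'<a<b$ and a bounded measurable function $f$ of $x_{(a',a]}$. Put

$$f_n(x)=f(x-n),\qquad I_n=(a+n,b+n],\qquad W_n=\sum_{t\in X\cap I_n}\frac1{\lambda(t|X)}.$$

For $n>-a'$,

$$(b-a)\,\mathbb Ef_n(X')=\mathbb E\Big[f_n(X')\sum_{t\in X'\cap I_n}\frac1{\lambda(t|X')}\Big]=\mathbb E[f_n(X')W_n].$$

The first equality holds because $X'$ has intensity $\lambda(t|X')$. The second follows by integrating out $U_t$, given $X$ and the earlier marks.

The $W_n$ are identically distributed, and they are integrable by (1). So (3) lets us replace $X'$ by $X$ in the two outer expressions, with an error tending to zero. Shift invariance then gives $(b-a)\mathbb Ef(X)=\mathbb E[f(X)W_0]$. By the monotone class theorem,

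$$\mathbb E\sum_{t\in X}\frac{G_t}{\lambda(t|X)}=\mathbb E\int G_t\,dt$$

for every $G\ge0$ that is predictable for the history of $X$. Replacing $G_t$ by $G_t\lambda(t|X)$ shows that the model is correct. ∎

### B.3 Proof of Corollary 1

Construct the residual of $X^+$ from the same marks as $Y$. Given $X$, the two residuals differ at $t\in X^+$ with probability

$$p(t|X^+)-p(t|X)\le1-\lambda(t|X^+)/\lambda(t|X).$$

The sum of these bounds over $X_{(n,n+1]}$ tends to zero in probability. Under (A) this is immediate. Under (B), each bound is at most $Mh(t)/\lambda(t|X)$ by (4), and we apply (1) with $k=1$.

Independent marking preserves ergodicity, so $Y$ is ergodic. For each $j$, truncating the record at $n$ affects a bounded number of terms in the average. Hence, in probability,

$$D_n\to\sum_j2^{-j}\big|\mathbb P(Y\cap B_j=\emptyset)-e^{-c|B_j|}\big|.$$

These void probabilities determine the law of a simple point process on $(0,\infty)$. By shift invariance, the limit vanishes exactly when $Y$ is Poisson, and Theorem 2 applies. The same convergence under the Poisson law shows that the critical values tend to zero. ∎

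## Appendix C. Proof of Proposition 1

Rescale time so that $\phi$ vanishes on $[1/3,\infty)$, and put $\alpha=\int\phi$. The stationary Hawkes process is the union of a Poisson process of clusters (Hawkes and Oakes, 1974). Let $C_n$ be the union of the clusters contained in $(n+\frac13,n+\frac23]$, and let $Z$ be the union of all clusters contained in no such interval.

The sets $C_n-n$ are independent of one another and of $Z$, with a common law $Q$. Considering only clusters of one point shows that $Q$ has density at least $e^{-\mu/3}(\mu e^{-\alpha})^{|x|}$ on subsets of $(\frac13,\frac23]$.

Call $n$ *quiet* if $Z$ misses $(n,n+1]$. This has positive probability, since the number of clusters meeting that interval is Poisson with finite mean. For quiet $n$, the set $C_n$ is at distance at least $1/3$ from all other points. It is therefore thinned in isolation, and it affects no other retention probability.

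Let $\xi_0,\dots,\xi_k$ be independent and uniform on disjoint subintervals of $(\frac13,\frac23]$. Define a signed measure $\zeta$ by

$$\int f\,d\zeta=\sum_{G\subset\{0,\dots,k\}}(-1)^{k+1-|G|}\,\mathbb Ef(\{\xi_i:i\in G\}).$$

Its total mass and its factorial moment measures up to order $k$ vanish. Its factorial moment measure of order $k+1$ is positive and nonzero.

Put $\nu=\zeta S$. Lemma 1 gives $\nu R=\zeta$, so $\nu$ has total mass zero. It also has a bounded density, supported on sets of at most $k+1$ points. Hence $Q+\varepsilon\nu$ is a probability law for small $\varepsilon>0$, and its residual has law $QR+\varepsilon\zeta$.

For each quiet $n$, replace $C_n-n$ by an independent sample from $Q+\varepsilon\nu$. Given $Z$ and the unreplaced sets, the residual is a union of independent pieces. The moments of each piece are unchanged up to order $k$, so the same is true of the union. The moment measure of order $k+1$ strictly increases.

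The new process has finite rate and is a factor of an i.i.d. sequence. An independent uniform shift in $[0,1]$ makes it stationary and ergodic, and preserves both conclusions about moments. Its residual is not Poisson, so the model is wrong. ∎

## Appendix D. Proof of Theorem 3

**The balance equation.** Both examples satisfy

$$(gq)'=q_+-q.\tag{5}$$

In Example 1, this follows from $g(v)q(v)=F(v-\log\kappa)-F(v)$.

In Example 2, the chain has a transition density bounded above and below. So $q$ exists, is bounded above and below, and satisfies $q(v)=\int_0^\infty e^{-\tau}q_+(v-\tau)\,d\tau$. Repeated use of this identity shows that $q$ is smooth, and differentiating it gives (5). If $r$ were identically $1$, then $q$ would be constant by (5), and $J$ would preserve Lebesgue measure, which is false.

In both examples, then, $r$ and $\ell$ are continuous, bounded above and below, and not identically $1$. Since the data have intensity $1$, both models are wrong.

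**Stationarity.** Let $T_t$ be the semigroup of the state driven by a unit Poisson process. Its generator is $\mathcal Af=gf'+f\circ J-f$. Because $g$, $g'$ and $J'$ are bounded, $T_t$ preserves $C_b^1$, and $\partial_tT_tf=\mathcal AT_tf$ there. Integration by parts and (5) give $\int q\,\mathcal Af=0$ for $f\in C_b^1$. Hence $q$ is invariant. Let $(X,V)$ be the two-sided stationary version.

**Part 1.** Put $\mathcal Df=(f\circ J)/\ell=(f/r)\circ J$. Then

$$\int q\,\mathcal Df=\int q_+\,f/r=\int qf.$$

By the multivariate Mecke formula, the factorial moment density of the residual at $t_1<\dots<t_k$ is

$$c^k\int q\;\mathcal D\,T_{t_2-t_1}\mathcal D\cdots T_{t_k-t_{k-1}}\mathcal D\,1.$$

Every operator here preserves integration against $q$, so the density is $c^k$. These moments determine the Poisson law.

**Forgetting in Example 1.** Let $\Delta_t$ be the difference between $V_t$ and a state started at time $0$ from a fixed value. Jumps preserve $\Delta_t$, and $g'<0$, so $|\Delta_t|$ is nonincreasing. On the event $|\Delta_0|\le n$,

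$$|\Delta_t|\le n\exp\Big(-\int_0^tb_n(V_s)\,ds\Big),\qquad b_n(v)=\min_{|u-v|\le n}|g'(u)|>0.$$

By Birkhoff's theorem, the time average of $b_n(V_s)$ has an almost surely positive limit. So the decay is exponential.

**Forgetting in Example 2.** We use the following theorem of Furstenberg (1963). Let $M_i$ be bounded i.i.d. matrices in $SL_2(\mathbb R)$. Suppose that their support generates a noncompact closed group that preserves no finite union of lines. Then there is $\gamma>0$ such that $n^{-1}\log\|M_n\cdots M_1e\|\to\gamma$ almost surely, for each fixed $e\neq0$.

Successive pre-event states are related by $M_i=\mathrm{Rot}(\tau_i)A$, where the $\tau_i$ are the gaps. The generated group contains $A$ and all rotations, so the theorem applies. The product $N_n=M_n\cdots M_1$ has determinant one. For unit vectors $e,e'$, therefore,

$$|\sin\angle(N_ne,N_ne')|\le\frac1{\|N_ne\|\,\|N_ne'\|},$$

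which decays exponentially. Apply this conditionally on the two states at the first event, which are independent of the later gaps. The $n$-th event time is asymptotic to $n$, and rotation preserves distance, so the decay is also exponential in time.

**The intensity is a function of past events.** Let $\Phi_{s,t}(x)$ be the state just before $t$, when started from $0$ at time $s$ and driven by $x_{(s,t)}$. Forgetting and stationarity give $\ell(\Phi_{-n,0}(X))\to\ell(V_{0-})$ in probability. Choose a subsequence $n_k$ with almost sure convergence, and define

$$\lambda(t|x)=\limsup_k\ell\big(\Phi_{t-n_k,t}(x)\big).$$

This is a bounded time-homogeneous model. For each $t$, it equals $\ell(V_{t-})$ almost surely. Both processes are predictable for the history of $(X,V)$, relative to which $X$ has intensity $1$. So they also agree at every event. The same construction applies to $r$.

**Part 2.** Given $(X,V_0)$, the two residuals are independent thinnings of $X^+$, with retention probabilities $p_i,p_i'\in(0,1)$. Since $1/\ell$ is Lipschitz, forgetting gives $\sum_i|p_i-p_i'|<\infty$. Under this condition, the two product Bernoulli laws are equivalent (Kakutani, 1948). Their mixtures over $(X,V_0)$ are therefore equivalent, and one mixture is Poisson by part 1.

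**Part 3.** Let $w_\tau=w_\tau(v)$ be the flow of $g$ run backward for time $\tau$ from $v$. By (5),

$$\partial_\tau\big[q(w_\tau)\,\partial_vw_\tau\big]=-(gq)'(w_\tau)\,\partial_vw_\tau=\big(1-r(w_\tau)\big)\,q(w_\tau)\,\partial_vw_\tau.$$

Suppose that a pre-event state has density $q$, as it does at the origin under the Palm distribution. The next pre-event state $v$ and the intervening gap $\tau$ then have joint density

$$e^{-\tau}q_+(w_\tau)\,\partial_vw_\tau=q(v)\,r(w_\tau)\exp\Big(-\int_0^\tau r(w_s)\,ds\Big).$$

Since $r$ is bounded below, the rescaled gap $\int_0^\tau r(w_s)\,ds$ is $\mathrm{Exp}(1)$ and independent of $v$, and $v$ has density $q$. The next rescaled gap and state depend only on $v$ and a fresh exponential variable. By induction, the first $n$ rescaled gaps and the state at their end are mutually independent.

**Part 4.** In Example 1, the flow and $J$ preserve order, $J(v)>v$, and $\ell$ is increasing. Hence $\ell(\Phi_{s,t}(x))$ increases with $x$, and so does $\lambda$. Since $F(V_t)$ is uniform,

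$$\mathbb E\ell(V_t)=\kappa^{-1}\int_0^1\big(1+(\kappa-1)u\big)^2du=\frac{\kappa+1+\kappa^{-1}}3.$$

In Example 2, under the model's own dynamics, each gap has conditional density at least $(\min\ell)\,e^{-\pi\max\ell}$ on $[0,\pi]$. The state sweeps the whole circle in that time, which gives Doeblin's condition. ∎

## Appendix E. Proof of Theorem 4

On slot $0$, model (2) is Poisson with rate $c+34$, whatever the past. The only atom of this law is the empty set, and its probability is below $1/3$. So we can partition the configurations of that slot into three events $E_0,E_1,E_2$, each of probability $1/3$.

Generate the data period by period, with the slots conditionally independent given the earlier periods. Slots $1,\dots,8$ follow the model. Slot $0$ follows the model *conditioned on $E_{\beta_n}$*. Since $\beta_n$ is a function of the past, the model is wrong.

Suppose that $s_n$ is uniform, so that $\sigma_n$ and $\beta_n$ are independent and uniform. After averaging over $\beta_n$, slot $0$ is Poisson and independent of $\sigma_n$ and the other slots. Its residual is thus Poisson of rate $c$. Given $\sigma_n$, the retained and deleted points in slots $1,\dots,8$ are independent Poisson processes, and the retained ones have rate $c$. The residual of the whole period is therefore Poisson and independent of

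$$\eta=\sum_{j=1}^8j\,|(X\setminus Y)\cap I_{n,j}|\bmod9.$$

Put $\omega=e^{2\pi i/9}$. For $k,l\in\{1,2,3,4\}$,

$$\sum_{j=0}^8(\omega^{jk}-1)=-9,\qquad\sum_{j=0}^8(\omega^{jk}-1)\sin\frac{2\pi jl}9=\frac{9i}2\,\mathbf 1\{k=l\}.$$

Given $\sigma_n$, the deleted count in slot $j\ge1$ is Poisson with mean $(\lambda-c)/9$. Substituting (2) gives

$$\mathbb E[\omega^{k\eta}\mid\sigma_n]=\exp\big(-34+2\pi i\sigma_n/3\big),\qquad k=1,\dots,4.$$

The average over $\sigma_n$ is zero, and conjugation covers $k=5,\dots,8$. So $\eta$ is uniform modulo $9$.

Now $s_{n+1}$ equals $\eta$ plus a function of the period's residual, modulo $9$. It is therefore uniform and independent of that residual. Each period depends on the past only through $s_n$. By induction, the residuals of successive periods are independent and Poisson.

Finally, $(s_n)$ is a Markov chain with positive transition probabilities, and we have shown that the uniform law is invariant. Its two-sided stationary version gives ergodic data in equilibrium whose residual is Poisson on $\mathbb R$. ∎
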